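\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{latexsym}

\newcommand{\beginproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\finishproof}{\mbox{$\Box$}\medskip}

\title{Online cake cutting with limited recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Walsh proved that online cake cutting cannot be proportional, envy free
or equitable. We determine how fair a deterministic procedure for $n$
agents can be if, at each arrival, it may take cake back from $r$
earlier agents. Each of the three properties stays impossible until
$r=n-1$. Nevertheless, one recall is enough to keep every agent within
a factor $3+2\sqrt2$ of a proportional share at all times. The previous
bound, due to Li, Li and Li, was $O(\log n)$. For $r\ge1$ and $n\ge8r$,
we show that the optimal factor is $1+\Theta(1/\sqrt r)$. For envy
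freeness, the optimal factor is $(1-o(1))n$ with one recall. With
$r\ge2$ recalls it is $(1+o(1))m/\ln m$ as $m=n/r$ grows, provided $n$
is known and cake may be discarded. Finally, for one recall and under
the same provisos, we find the trade-off between equitability and
proportionality of the final allocation, up to constant factors.
\end{abstract}

\section{Introduction}

\begin{quote}
{\em You look after a community garden, and every bed has been handed
out. A new neighbour asks for a plot. You could redraw all the
boundaries, but you would rather have just one awkward conversation.
Another neighbour will ask next month, and you do not know which corner
she will like. Can you keep everyone reasonably happy?}
\end{quote}

Walsh \cite{walsh} introduced online cake cutting, in which agents must
be served before the valuations of later agents are known. His central
result is that no online procedure is proportional, envy free or
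equitable. The obstacle is a latecomer who likes only cake that has
already been given away. She receives nothing of value, so even
approximate fairness requires that some cake can be taken back. This is
often possible with land, storage or future reservations, but it
disturbs the owner. It is therefore natural to allow cake to be
{\em recalled} from at most $r$ agents at each arrival \cite{fpv15}.

How much of the impossibility survives? The strongest answers we know
of are those of Li, Li and Li \cite{lll}. For $n$ agents and one
recall, they place the best approximation factor for proportionality
between $2\ln2$ (a bound from \cite{fpv15}) and $2(3+\ln n)$. They
place the best factor for envy freeness between $\Omega(n/\log n)$ and
$n$. They also ask what can be done with two or more recalls.

We close both logarithmic gaps and find the dependence on $r$. As in
\cite{lll}, procedures are deterministic, valuations are revealed on
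arrival, and a recalled agent can only lose cake. We first show that
Walsh's impossibility holds exactly when $r\le n-2$
(Proposition~\ref{exact}). We then quantify each of its three parts.

\begin{description}
\item[Proportionality:] One recall gives the constant factor
$3+2\sqrt2<5.83$, and $r\ge1$ recalls give
$(\sqrt{r+1}+1)/(\sqrt{r+1}-1)$. The procedure allocates the whole cake
and does not need to know $n$ (Proposition~\ref{barrier}). When
$n\ge8r$, no procedure achieves $1+1/(20\sqrt r)$
(Proposition~\ref{proplower}). In this range the optimal factor is thus
$1+\Theta(1/\sqrt r)$.
\item[Envy freeness:] With one recall, the optimal factor is at least
$n-2\ln n$. With $r\ge2$ recalls, it is $(1+o(1))m/\ln m$ as
$m=n/r\to\infty$ (Propositions~\ref{trim} and~\ref{envylower}). The
procedure attaining this knows $n$ and discards cake.
\item[Equitability:] Suppose that there is one recall, $n\ge3$ is
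known, and cake may be discarded. If the final allocation must be
proportional within a factor $c\ge22$, then the optimal factor for
equitability is $1+\Theta(1/c)$ (Proposition~\ref{equit}).
\end{description}

The three guarantees come from three different procedures. The lower
bounds in this list hold even if $n$ is known, cake may be discarded,
and only the final allocation is judged.

\section{Online cake cutting with recall}

The cake is $[0,1]$. A {\em piece} is a finite union of intervals, and
we ignore endpoints. Agent $t$ arrives at step $t$, for
$t=1,\ldots,n$.

\begin{definition}[Valuation]
The valuation $v_i$ of agent $i$ is a non-atomic probability measure on
$[0,1]$. An agent is {\em uniform on} a piece $B$ if her valuation is
normalized length on $B$. She is {\em uniform} if $B=[0,1]$.
\end{definition}

We write $A_i$ for the piece that agent $i$ currently holds, and call
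$v_i(A_i)$ her {\em value}. Cake that nobody holds forms the
{\em pool}. Initially the pool is the whole cake. The next definition
is that of \cite{lll}.

\begin{definition}[Recall]
At step $t$, an {\em $r$-recall procedure} learns $v_t$. It selects at
most $r$ earlier agents and moves part of each of their pieces to the
pool. It then gives agent $t$ a piece from the pool. These choices are
determined by $v_1,\ldots,v_t$ and $n$.
\end{definition}

An {\em exact $\theta$-share} of a piece $A$ is a piece $B\subseteq A$
with $v_i(B)=\theta v_i(A)$ for every agent $i$ who has arrived,
including the newcomer. Stromquist and Woodall \cite{sw} proved that,
for finitely many non-atomic probability measures on an interval and
any $\theta\in[0,1]$, some finite union of intervals has measure
$\theta$ under all of them. Hence exact shares exist: lay the intervals
of $A$ end to end, drop the valuations that vanish on $A$, and
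normalize the rest. Applying this twice gives disjoint exact $\theta$-
and $\theta'$-shares whenever $\theta+\theta'\le1$.

\section{Fairness properties}

Let $c\ge1$, and consider the allocation after step $t$.

\begin{description}
\item[Proportionality:] It is {\em $c$-proportional} iff
$v_i(A_i)\ge\frac1{ct}$ for all $i\le t$.
\item[Envy freeness:] It is {\em $c$-envy free} iff $v_i(A_i)>0$ and
$v_i(A_j)\le c\,v_i(A_i)$ for all $i,j\le t$.
\item[Equitability:] It is {\em $c$-equitable} iff $v_i(A_i)>0$ and
$v_j(A_j)\le c\,v_i(A_i)$ for all $i,j\le t$.
\end{description}

We omit $c$ when it is 1. We ask for positive values so that throwing
the cake away does not count as fair. A procedure {\em finally} has a
property if, on every input, the property holds after step $n$. It
{\em always} has the property if it holds after every step.

Since procedures are deterministic, we may build a bad input one agent
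at a time. Our basic tool is the latecomer of \cite{walsh}, who is also
used repeatedly in \cite{lll}.

\begin{definition}[Rival]
A newcomer is a {\em rival} of agent $i$ if her valuation is
$X\mapsto v_i(X\cap A_i)/v_i(A_i)$, where $A_i$ is the piece that $i$
holds when the newcomer arrives.
\end{definition}

Pieces never grow. A procedure that finally has one of the three
properties, for any $c$, must therefore keep all values positive
throughout. When a rival of $i$ arrives, such a procedure has to recall
from $i$. If $i$ keeps a fraction $\gamma$ of her value, then
$0<\gamma<1$ and the rival's value is at most $1-\gamma$.

Walsh also lets agents wait before they receive their piece. Our first
result covers this possibility.

\begin{proposition}\label{exact}
If $r\le n-2$, no $r$-recall procedure is finally proportional, envy
free or equitable. This remains true if agents may wait, provided at
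least $r+1$ are served before the last agent arrives. If $r\ge n-1$,
each of the three properties can separately be maintained at every step.
\end{proposition}
\beginproof
Let agents $1,\ldots,n-1$ be uniform. Just before agent $n$ arrives,
let $W$ be the set of agents who have been served, so $|W|\ge r+1$. Let
$i\in W$ hold a shortest piece, of length $a$. Whatever $v_n$ is, some
member of $W$ is not recalled and ends with length at least $a$.

If $a=0$, let agent $n$ be uniform. Agent $i$ ends with nothing, and
all three properties fail. If $a>0$, let agent $n$ be a rival of $i$.
If $i$ keeps length $a$, then agent $n$ gets value 0 and all three
properties fail. Otherwise $i$ ends with less than some member of $W$,
so the allocation is neither envy free nor equitable. If $a\le1/n$, it
is not proportional either. If $a>1/n$, we refute proportionality by
making agent $n$ uniform instead. One of the $n$ uniform agents keeps
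more than $1/n$, so another gets less.

Now let $r\ge n-1$, and give the cake to agent 1. For proportionality,
use Fink's procedure \cite{fink}: at step $t$, each earlier agent cuts
her piece into $t$ equally valued slices, and the newcomer takes her
favourite slice from each. For envy freeness, cut every piece into
exact halves. Each owner keeps one half, and the newcomer gets her
favourite among the other halves. If she values none of the pieces, we
instead recall nothing and give her an exact $\theta$-share of the
pool, where $\theta=\min_{i<t}v_i(A_i)$. For equitability, give the
newcomer an exact half of something she values, either a piece or the
pool, and trim all agents to the smallest value.
\finishproof

The case $r=0$, with waiting, gives Proposition~1 of \cite{walsh}.
Positive values need not be assumed there. As the whole cake is
allocated, a uniform agent with nothing is worse off than one of the
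other uniform agents. From now on, agents are served on arrival.

\section{Online barrier procedure}

Li, Li and Li adapt Fink's procedure by letting the newcomer take
slices from a single agent. That agent is cut down almost to the
guaranteed value, and so has little to offer the next newcomer. We
instead treat the guaranteed value as a barrier and keep most agents
well away from it. The potential that we use, and the idea of paying
for each update by moving the barrier, come from the work of Batson,
Spielman and Srivastava on graph sparsification \cite{bss}.

Suppose agents $1,\ldots,t$ have values $x_1,\ldots,x_t$, all greater
than a {\em barrier} $b>0$. Their {\em potential} is
\[
\Phi=\sum_{j\le t}\frac{b}{x_j-b}.
\]
A {\em round} lowers the barrier to a given $b'\in(0,b)$ and transfers
some cake to the newcomer. Put
\[
d_j=x_j-b',\qquad G=\Phi-\sum_{j\le t}\frac{b'}{d_j},\qquad
w_j=\frac{x_j}{d_j}+\frac{b'x_j}{G\,d_j^2},\qquad
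K_j=\lceil t\,w_j\rceil .
\]
Lowering the barrier reduces every term of the potential, so $G>0$.
Also $w_j>1$, so $K_j>t$. Each agent $j\le t$ marks her piece into
$K_j$ slices that she values equally. The newcomer picks one agent and
takes $t$ of that agent's slices, making the choice that she values
most.

The {\em online barrier procedure} with $r\ge1$ recalls uses the
constants
\[
M=\sqrt{r+1},\qquad \sigma=\frac{M+1}{M-1}.
\]
Agent 1 takes the whole cake. When agent $t+1$ arrives, we run rounds
$q=0,\ldots,r-1$. Round $q$ lowers the barrier from $b(t+\frac qr)$ to
$b(t+\frac{q+1}r)$, where $b(s)=\frac1{\sigma s}$. The newcomer keeps
everything that she takes in these rounds. The procedure needs only
finitely many marks and evaluations at each step, and does not use
exact shares.

\begin{example}
Let $r=1$. Suppose the first two agents are uniform and the third is
uniform on $[0,\frac12]$. When the second agent arrives we get
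$w_1=K_1=2$, so the round is just cut-and-choose. Say that she takes
$[\frac12,1]$. When the third agent arrives we get $w_1=w_2\approx2.06$
and $K_1=K_2=5$. Both earlier agents mark five slices, and the third
agent takes two from the first. The values are now $\frac3{10}$,
$\frac12$ and $\frac25$, and the second agent has lost nothing.
\end{example}

\begin{lemma}\label{round}
After a round, agents $1,\ldots,t$ have values above $b'$, and their
potential with respect to $b'$ is at most $\Phi$. By her own valuation,
the newcomer takes at least a fraction $1/D$ of the cake that they held
before the round, where
\[
D=\frac{b'}{b-b'}+t+\Phi+1 .
\]
\end{lemma}
\beginproof
The chosen agent $j$ loses value
\[
\frac{t\,x_j}{K_j}\le\frac{x_j}{w_j}=\frac{G\,d_j^2}{G\,d_j+b'} .
\]
Her new value $x_j'$ therefore satisfies
$x_j'-b'\ge b'd_j/(G\,d_j+b')>0$. Hence
$b'/(x_j'-b')\le b'/d_j+G$, and the new potential is at most
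$\sum_i b'/d_i+G=\Phi$.

For the second claim, observe that
\[
G=(b-b')\sum_j\frac{x_j}{(x_j-b)\,d_j}\ge(b-b')\sum_j\frac{x_j}{d_j^2}
\quad\mbox{and}\quad
\sum_j\frac{x_j}{d_j}=t+\sum_j\frac{b'}{d_j}\le t+\Phi .
\]
Thus $\sum_jw_j\le D-1$, and so $\sum_jK_j\le tD$. Let $v$ be the
newcomer's valuation. Her best $t$ slices of $A_j$ are worth at least
$t\,v(A_j)/K_j$. She therefore gains at least
\[
\max_j\frac{t\,v(A_j)}{K_j}\ge\frac{t\sum_jv(A_j)}{\sum_jK_j}
\ge\frac1D\sum_jv(A_j),
\]
as required.
\finishproof

\begin{proposition}\label{barrier}
For every $r\ge1$, the online barrier procedure is an $r$-recall
procedure that allocates the whole cake, does not use $n$, and is
always $\sigma$-proportional, where
\[
\sigma=\frac{\sqrt{r+1}+1}{\sqrt{r+1}-1}\le1+\frac5{\sqrt r}.
\]
In particular, $\sigma=3+2\sqrt2$ when $r=1$.
\end{proposition}
\beginproof
Each round recalls from one agent and discards nothing. We prove by
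induction that, after step $t$, all values exceed $b(t)$ and the
potential with respect to $b(t)$ is at most $Mt$. For $t=1$, the
potential is $1/(\sigma-1)=(M-1)/2\le M$.

Consider step $t+1$. By Lemma~\ref{round}, the first $t$ agents stay
above the barrier in every round, and their potential stays at most
$Mt$. In round $q$ we have $b'/(b-b')=rt+q$. Put $C=r+1+M=M(M+1)$. Then
$D\le Ct+q+1$ in round $q$. So this round multiplies the newcomer's
valuation of the cake held by the others by at most
$(Ct+q)/(Ct+q+1)$. That valuation starts at 1, and the product
telescopes. As $r\le C$, the newcomer ends the step with value at least
\[
1-\frac{Ct}{Ct+r}\ \ge\ \frac{r}{C(t+1)}\ =\ \frac{M-1}{M(t+1)}
\ =\ \Bigl(1+\frac1M\Bigr)\,b(t+1).
\]
She is thus above the barrier and adds at most $M$ to the potential.
This completes the induction. Finally,
$\sigma-1=2(\sqrt{r+1}+1)/r\le(2\sqrt2+2)/\sqrt r$.
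\finishproof

\section{Online trimming procedure}

We turn to envy. Suppose many newcomers in a row want the same piece.
If each takes a fraction $f$ of it, each envies the owner by a factor
of about $1/f$. Meanwhile the owner's value falls exponentially. We can
use spare recalls to shrink all the other pieces at the same rate, but
it takes about $m=n/r$ steps to visit them all. A piece may thus be too
large by a factor $e^{fm}$, which suggests envy $e^{fm}/f$. This is at
least $m$ for any $f$.

To gain a logarithm, we make sure that the two factors $1/f$ and
$e^{fm}$ are not multiplied together. An agent makes generous offers
until she has donated a certain number of times. Few agents can reach
that number, so we can afford to trim those few much more often.

Let $r\ge2$ and $m=n/r$, and put
\[
L=\lceil\ln m\rceil,\quad \lambda=\frac{\ln m-6\ln L}{m},\quad
\rho=e^{-\lambda},\quad f=1-\rho,\quad g=L^{-4},\quad h=L^3 .
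\]
We take $m$ large enough that $L\ge2$ and $0<f\le g\le\frac12$. An
agent is {\em light} until she has donated $h$ times, and {\em heavy}
afterwards. Her {\em rate} $\phi_j$ is $g$ while she is light and $f$
once she is heavy. Let $\tau_j$ be the latest step at which agent $j$
arrived, donated or was trimmed. Let $a_j$ be the value that she
received on arrival. Step $t$ of the {\em online trimming procedure} is
as follows.

\begin{enumerate}
\item Each earlier agent $j$ offers an exact
$\phi_j\rho^{t-1-\tau_j}$-share of $A_j$. If the newcomer values some
offer, she takes the one that she values most, and its owner $j$ is
said to donate. The donor keeps a disjoint exact share of her old
piece. This is a $\rho^{t-\tau_j}$-share if she was heavy and a
$(1-g)\rho^{t-\tau_j}$-share if she was light. We set $\tau_j=t$.
\item If the newcomer values no offer, then she values only the pool.
She receives an exact $\theta$-share of it, where
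$\theta=\min_{i<t}a_i\rho^{t-i}$, or $\theta=1$ if $t=1$.
\item If $L$ does not divide $t$, the {\em candidates} are all agents
with $\tau_j<t$. If $L$ divides $t$, they are the heavy agents with
$\tau_j<t$. We trim the $r-1$ candidates with smallest $\tau_j$, or all
of them if there are fewer. A trimmed agent $j$ keeps an exact
$\rho^{t-\tau_j}$-share of her piece, and we set $\tau_j=t$.
\end{enumerate}

Leftover cake goes to the pool. The two shares in item 1 sum to at most
$\rho^{t-1-\tau_j}\le1$, so the procedure is well defined. It recalls
from at most $r$ agents per step, and every $a_j$ is positive.

\begin{proposition}\label{trim}
For $r\ge2$, the online trimming procedure is always $c$-envy free with
$c=(1+o(1))\,m/\ln m$ as $m=n/r\to\infty$, uniformly in $r$.
\end{proposition}
\beginproof
Let $U_{ij}(t)=\rho^{t-\tau_j}v_i(A_j)$, evaluated at the end of step
$t$. All cuts at step $t$ are exact for agents $1,\ldots,t$. So, for
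$i\le t$ and $j<t$, we have $U_{ij}(t)=\rho(1-g)U_{ij}(t-1)$ if $j$
donates at step $t$ while light, and $U_{ij}(t)=\rho\,U_{ij}(t-1)$
otherwise. In particular, after any step $t\ge i$,
\begin{equation}\label{own}
v_i(A_i)\ge U_{ii}(t)\ge(1-g)^h a_i\rho^{t-i}.
\end{equation}

Let $H_i$ be the set of agents who are heavy at the start of step $i$.
We claim that, for $t\ge i$ and $j\le t$,
\begin{equation}\label{other}
U_{ij}(t)\le
\begin{cases}
a_i\rho^{t-i}/f&\mbox{if }j\in H_i,\\
a_i\rho^{t-i}/g&\mbox{otherwise.}
\end{cases}
\end{equation}
At step $i$, the offer of $j<i$ is worth $\phi_jU_{ij}(i-1)\le a_i$ to
agent $i$. Also $U_{ii}(i)=a_i$. This proves the claim for $t=i$. At a
later step $t$, each existing $U_{ij}$ is multiplied by at most $\rho$,
so we need only check the new piece. If it comes from the pool, then
$U_{it}(t)\le\theta\le a_i\rho^{t-i}$. If it comes from a donor $j$,
then $\phi_j=f$ when $j\in H_i$, and $\phi_j\le g$ in any case. Hence
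\[
U_{it}(t)=\phi_jU_{ij}(t-1)\le a_i\rho^{t-1-i}\le a_i\rho^{t-i}/g,
\]
because $g\le\frac12\le\rho$. This proves (\ref{other}).

We next bound the delay $u=t-\tau_j$ of an agent $j$ at the end of step
$t$. Write $s=\tau_j$. Let $p$ be the number of steps among
$s+1,\ldots,t$ that are not divisible by $L$, so
$u\ge p\ge u(1-1/L)-1$. At each of these steps, $j$ was a candidate and
was passed over. So $r-1$ agents $k$ with $\tau_k\le s$ were trimmed.
They all arrived by step $s$, and none is counted twice, since trimming
raises $\tau_k$ above $s$. Hence $s\ge(r-1)p$ and $n\ge s+u\ge rp$.
It follows that
\[
u\le P:=\frac{m+1}{1-1/L}.
\]
If $j$ is heavy, she has been heavy since the end of step $s$. The same
argument then applies to the steps divisible by $L$, and yields at
least $(r-1)\lfloor u/L\rfloor$ distinct heavy agents. There are at
most $n/h$ heavy agents, and $n/(r-1)\le2m$. So a heavy agent has
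\[
u\le Q:=\frac{2m}{L^2}+L .
\]

Members of $H_i$ stay heavy, and $v_i(A_j)=e^{\lambda u}U_{ij}(t)$. So
(\ref{own}) and (\ref{other}) give
\[
\frac{v_i(A_j)}{v_i(A_i)}\le(1-g)^{-h}
\max\Bigl\{\frac{e^{\lambda Q}}f,\ \frac{e^{\lambda P}}g\Bigr\}.
\]
Now let $m\to\infty$. We have $(1-g)^h\ge1-1/L\to1$. As
$\lambda\le L/m$, we have $\lambda Q\le2/L+L^2/m\to0$, so the first
term in the maximum is $(1+o(1))m/\ln m$. Finally,
$\lambda P=\lambda m+O(1)$, so the second term is
$O(mL^{-6}\cdot L^4)=o(m/\ln m)$.
\finishproof

\section{Competitive analysis}

Offline, giving each agent an exact $\frac1n$-share of the cake
achieves all three properties. The factors above therefore measure the
cost of working online. We now show that they have the right order and,
for envy, the right leading constant. The inputs that we construct have
piecewise constant densities.

\subsection{Proportionality}

The hardest newcomers are those who mostly want the cake of the agents
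who are worst off. Serving such a newcomer from only a few pieces
increases inequality, which we track with a power sum.

\begin{proposition}\label{proplower}
If $r\ge1$ and $n\ge8r$, no $r$-recall procedure is finally
$(1+\frac1{20\sqrt r})$-proportional. Moreover, if a $1$-recall
procedure that does not use $n$ is always $c$-proportional for any
number of agents, then $c>2.2$.
\end{proposition}
\beginproof
Fix an integer $k\ge1$. After step $t$, let $y_j=1/v_j(A_j)$, and
define
\[
N_t=\Bigl(\sum_{j\le t}y_j^k\Bigr)^{1/(k+1)},\qquad
p_j=\frac{y_j^k}{N_t^{k+1}} .
\]
Agent 1 is uniform, and agent $t+1$ is the mixture of rivals given by
\[
v_{t+1}(X)=\sum_{j\le t}p_j\,\frac{v_j(X\cap A_j)}{v_j(A_j)} .
\]

Write $N=N_t$. Let $S$ be the set of agents recalled at step $t+1$, and
let $\pi=\sum_{j\in S}p_j$. Suppose $j\in S$ loses a fraction $f_j<1$
of her value. The newcomer's value is positive and at most
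$a=\sum_{j\in S}p_jf_j$. Thus $0<a<\pi\le1$. By Jensen's inequality,
\[
\sum_{j\in S}\frac{y_j^k}{(1-f_j)^k}
=N^{k+1}\sum_{j\in S}\frac{p_j}{(1-f_j)^k}
\ge\frac{\pi N^{k+1}}{(1-a/\pi)^k}
=\frac{(\pi N)^{k+1}}{(\pi-a)^k}.
\]
By H\"older's inequality,
\[
\frac{(\pi N)^{k+1}}{(\pi-a)^k}+\frac1{a^k}\ge
\frac{(\pi N+1)^{k+1}}{\pi^k}.
\]
The earlier agents outside $S$ contribute $(1-\pi)N^{k+1}$. Adding this
and expanding, we get
\begin{equation}\label{growth}
N_{t+1}^{k+1}\ge N^{k+1}+\sum_{i=1}^{k+1}\binom{k+1}{i}N^{k+1-i}\pi^{1-i}.
\end{equation}
The right side is at least
$(N+1)^{k+1}+\binom{k+1}2N^{k-1}(1/\pi-1)$. In particular,
$N_{t+1}\ge N_t+1$, and so $N_t\ge t$. By the mean value theorem,
$N_{t+1}^{k+1}-(N+1)^{k+1}\le(k+1)N_{t+1}^k(N_{t+1}-N-1)$. Hence
\begin{equation}\label{gain}
N_{t+1}-N_t-1\ge\frac k2\cdot\frac{N_t^{k-1}}{N_{t+1}^k}
\Bigl(\frac1\pi-1\Bigr).
\end{equation}

For the first statement, suppose the procedure is finally
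$(1+\varepsilon)$-proportional, where $\varepsilon=1/(20\sqrt r)$. We
claim that, on every input and after every step $t$,
\begin{equation}\label{cap}
y_j\le t+\varepsilon n\quad\mbox{for all }j\le t.
\end{equation}
Indeed, suppose a rival of $j$ arrives next, and $j$ keeps a fraction
$\gamma$ of her value. One of the two then has reciprocal value at
least $\max\{y_j/\gamma,1/(1-\gamma)\}\ge y_j+1$. Continuing with a
rival of that agent, and so on, we reach a reciprocal value of at least
$y_j+n-t$ after step $n$. This is at most $(1+\varepsilon)n$, which
proves (\ref{cap}). It follows that $N_t\le t+\varepsilon n$.

Return to the input built from mixtures, with $k=\lceil\sqrt r\,\rceil$.
Then $k\le r$ and $k\varepsilon\le\frac1{10}$. Let $n/2\le t<n$, so
that $N_t\ge t\ge4r$. By (\ref{cap}),
\[
\pi\le\frac{r(t+\varepsilon n)^k}{N_t^{k+1}}
\le\frac r{N_t}(1+2\varepsilon)^k\le\frac{e^{1/5}r}{N_t}
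\le\frac{5r}{4N_t}.
\]
Hence $1/\pi-1\ge\frac{4N_t}{5r}-\frac{N_t}{4r}\ge\frac{N_t}{2r}$. Also
\[
\Bigl(\frac{N_{t+1}}{N_t}\Bigr)^k\le
\Bigl(1+\frac1t+2\varepsilon\Bigr)^k\le e^{1/4+1/5}<1.6 .
\]
So the right side of (\ref{gain}) is at least
$k/(6.4r)\ge1/(6.4\sqrt r)$. There are $\lfloor n/2\rfloor\ge n/3$ such
values of $t$. Therefore $N_n-n\ge n/(19.2\sqrt r)>\varepsilon n$,
which is a contradiction.

For the second statement, take $k=2$ and continue the input
indefinitely. Now $y_j\le ct$, so $\pi\le c^2t^2/N_t^3$. Then
(\ref{growth}) gives
\[
N_{t+1}^3-N_t^3\ge3N_t^2+\frac{3N_t^4}{c^2t^2}+\frac{N_t^6}{c^4t^4}.
\]
Let $\nu=\liminf N_t/t$, which lies in $[1,c]$. Summing over $t<T$,
dividing by $T^3$ and taking the lower limit, we obtain
$\nu^3\ge\nu^2+\nu^4/c^2+\nu^6/(3c^4)$. With $s=\nu/c$, this says
$c\ge1/s+s+s^3/3$. The right side is smallest when
$s^2=(\sqrt5-1)/2$, where it exceeds $2.2$.
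\finishproof

\subsection{Envy freeness}

Li, Li and Li send a sequence of rivals of one fixed agent. We get
sharper bounds, which apply even to the final allocation alone, by
switching to a newcomer whenever she has been given too little.

\begin{proposition}\label{envylower}
Suppose an $r$-recall procedure for $n\ge2$ agents is finally $c$-envy
free. If $r=1$, then $c\ge n-2\ln n$. For every $r\ge1$,
\[
(c+1)\ln c\ge\Bigl\lfloor\frac{n-2}r\Bigr\rfloor,
\]
and hence $c\ge(1-o(1))\,m/\ln m$ as $m=n/r\to\infty$.
\end{proposition}
\beginproof
Let $r=1$. After each step $t\ge2$, we exhibit distinct agents $i,j$
and a number $E_t\ge1$ with $v_i(A_j)\ge E_t\,v_i(A_i)$. The first two
agents are uniform, so we can take $E_2=1$. Agent $t+1$ is a rival of
$i$. The only recall must be spent on $i$, who keeps a fraction
$\gamma$ of her value. Now $i$ envies $j$ by a factor of at least
$E_t/\gamma$, and the rival envies $i$ by a factor of at least
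$\gamma/(1-\gamma)$. Let $E_{t+1}$ be the larger of these numbers. Then
$E_t\le\gamma E_{t+1}$ and $\gamma\le E_{t+1}/(1+E_{t+1})$, which give
\[
E_{t+1}\ge E_t+1-\frac1{1+E_{t+1}} .
\]
Each increment is at least $\frac12$, so $E_t\ge t/2$. Substituting
this back,
\[
c\ge E_n\ge n-1-\sum_{t=3}^n\frac2{t+2}
\ge n-1-2\ln\frac{n+2}4\ge n-2\ln n .
\]

Now let $r\ge1$ and $T=\lfloor(n-2)/r\rfloor$. The first $n-T$ agents
are uniform. Once they have been served, let $i_0$ hold a shortest
piece, of length $a>0$. She is the first {\em target}. Each of the
remaining $T$ agents is a rival of the current target. Thus every agent
$i$ is uniform on some piece $B_i$. Let $z_i$ be the current length of
$A_i\cap B_i$.

Suppose the target $i$ has $z_i=z$ when her rival $j$ arrives.
Afterwards, $z_i+z_j\le z$. If $z_i\le\frac c{c+1}z$, we keep $i$ as
the target. Otherwise $z_j\le\frac1{c+1}z$, and $j$ becomes the target.
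Let $i_0,\ldots,i_d$ be the targets so far. In both cases, the quantity
$c^dz_{i_d}$ is multiplied by at most $\frac c{c+1}$. So at the end
\[
c^dz_{i_d}\le a\Bigl(\frac c{c+1}\Bigr)^T .
\]
Pieces only shrink, so at the end
$A_{i_s}\cap B_{i_s}\subseteq B_{i_{s+1}}$ for each $s<d$. As the final
allocation is $c$-envy free, $z_{i_s}\le c\,z_{i_{s+1}}$. Hence
$z_{i_0}\le c^dz_{i_d}$.

Each of the last $T$ steps spends one recall on the target. The
$n-T-1$ initial agents other than $i_0$ therefore suffer at most
$(r-1)T<n-T-1$ recalls in these steps. One of them still has length at
least $a$, so $a\le c\,z_{i_0}$. Combining these bounds gives
$(1+1/c)^T\le c$. Since $\ln(1+1/c)\ge1/(c+1)$, we get
$T\le(c+1)\ln c$. For large $m$, either $c>m$ or
$c+1\ge T/\ln m\ge(m-3)/\ln m$.
\finishproof

There is a $1$-recall procedure that is always $n$-envy free
\cite[Theorem~2]{lll}. So the first bound is asymptotically exact, and
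by Proposition~\ref{trim} so is the second for $r\ge2$. Allowing a
second recall thus reduces the optimal envy factor from about $n$ to
about $n/(2\ln n)$.

\subsection{Equitability}

If cake may be discarded, we can approach equitability by handing out
crumbs. We therefore ask how equitable a procedure can be while still
giving every agent a reasonable share. The barrier rounds give the
answer for one recall.

\begin{proposition}\label{equit}
Let $n\ge3$ and $c\ge22$. There is a $1$-recall procedure, which uses
$n$ and discards cake, that is finally $c$-proportional and always
$(1+\frac9c)$-equitable. If a $1$-recall procedure is finally
$c$-proportional and finally $\eta$-equitable, then
$\eta\ge1+\frac1{3c}$.
\end{proposition}
\beginproof
Put $u=c-6\ge16$, $a=1/(un)$ and $b_t=1/((u+4)n+2t)$. After step $t$,
we maintain that all values lie in $(b_t,a]$ and that the potential
with respect to $b_t$ is at most $ut/4$. This is vacuous for $t=0$.

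Consider agent $t+1\le n$. If the pool is worth at least $a$ to her,
she takes a piece of value $a$ from it. Lowering the barrier to
$b_{t+1}$ does not increase the potential of the others. Otherwise the
earlier agents' pieces are together worth more than $1-a$ to her. We
then run one round from $b_t$ to $b_{t+1}$. In Lemma~\ref{round},
\[
D\le\frac{(u+4)n+2t}2+t+\frac{ut}4+1
\le\Bigl(\frac{3u}4+4\Bigr)n-1\le un-1 .
\]
So she obtains at least $(1-a)/(un-1)=a$. She keeps exactly $a$ and
discards the rest. In either case, she adds
$b_{t+1}/(a-b_{t+1})=un/(4n+2t+2)\le u/4$ to the potential. This
preserves the invariant. All values therefore lie between $1/(cn)$ and
$1/((c-6)n)$ at all times, and $c/(c-6)\le1+9/c$.

For the lower bound, let the first two agents be uniform, and let $i$
be one with the smaller value after step 2. Each later agent is a rival
of $i$. Each must get at least $1/(cn)$, so each multiplies the value
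of $i$ by at most $1-1/(cn)$. The other uniform agent is never recalled
again. Hence
\[
\eta\ge\Bigl(1-\frac1{cn}\Bigr)^{-(n-2)}\ge1+\frac{n-2}{cn}
\ge1+\frac1{3c},
\]
as required.
\finishproof

\section{Related work}

Walsh \cite{walsh} responds to his impossibility result by weakening
the fairness properties, so that an agent is compared only against the
cake that remains when she arrives. We keep the whole cake as the
benchmark and limit the recalls instead. Fink's procedure \cite{fink}
is the extreme case in which everyone may be recalled. Kash, Procaccia
and Shah \cite{kps} study arriving agents who need several resources
and whose allocations cannot be revoked.

Friedman, Psomas and Vardi \cite{fpv15} introduced the limit on
disruptions per arrival, for a single homogeneous resource (see also
\cite{fpv17,vpf}). With arbitrarily many agents, the optimal factor
there is $(r+1)\ln(1+1/r)=1+\Theta(1/r)$.
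Proposition~\ref{proplower} shows that differing valuations are
strictly harder already for $r=1$. Together with
Proposition~\ref{barrier}, it also shows that a factor $1+\varepsilon$
takes $\Theta(1/\varepsilon^2)$ recalls rather than
$\Theta(1/\varepsilon)$. Im {\it et al.}\ \cite{immp} extend the
homogeneous problem to weighted agents.

The closest work is that of Li, Li and Li \cite{lll}, whose model we
use. Besides the bounds quoted in the introduction, they observe that
their $\Omega(n/\log n)$ bound on envy extends to any constant $r$ if
agents may only be given cake that they value. They leave open whether
better ratios are possible for $r\ge2$ without this restriction.
Proposition~\ref{envylower} removes the restriction from the lower
bound, and Proposition~\ref{trim} shows that the bound can then be
attained.

A separate line of work fixes the agents and lets indivisible goods
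arrive. Neoh and Teh \cite{nt} give recent impossibility results for
that setting, and Huang and Teh \cite{ht} study reassignments that
leave nobody worse off.

\section{Conclusions}

Exact fairness in online cake cutting requires the right to disturb
every earlier agent. Approximate proportionality is much cheaper. One
recall per arrival gives a constant factor, and with many agents the
loss falls like $1/\sqrt r$. Envy is more stubborn, and grows almost
linearly with $n/r$.

Several questions remain. We have not found the exact proportionality
factor for one recall and arbitrarily many agents, which lies between
$2.2$ and $3+2\sqrt2$, nor the constant in the $1/\sqrt r$ term. The
trimming procedure may discard most of the cake and relies on exact
shares, so a version with few queries and less waste would be useful.
Our lower bounds concern deterministic procedures, and it would be
interesting to know how much better a randomized procedure can do with
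high probability on an input fixed in advance.

\begin{thebibliography}{99}

\bibitem{bss}
J.~Batson, D.~A. Spielman and N.~Srivastava.
Twice-Ramanujan sparsifiers.
{\em SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem{fink}
A.~M. Fink.
A note on the fair division problem.
{\em Mathematics Magazine}, 37(5):341--342, 1964.

\bibitem{fpv15}
E.~Friedman, C.-A. Psomas and S.~Vardi.
Dynamic fair division with minimal disruptions.
In {\em Proc.\ ACM Conference on Economics and Computation}, 2015.

\bibitem{fpv17}
E.~Friedman, C.-A. Psomas and S.~Vardi.
Controlled dynamic fair division.
In {\em Proc.\ ACM Conference on Economics and Computation}, 2017.

\bibitem{ht}
Y.~Huang and N.~Teh.
Online fair division with upgrade recourse.
arXiv:2610.16943, 2026.

\bibitem{immp}
S.~Im, B.~Moseley, K.~Munagala and K.~Pruhs.
Dynamic weighted fairness with minimal disruptions.
arXiv:2001.06841, 2020.

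\bibitem{kps}
I.~Kash, A.~D. Procaccia and N.~Shah.
No agent left behind: Dynamic fair division of multiple resources.
{\em Journal of Artificial Intelligence Research}, 51:579--603, 2014.

\bibitem{lll}
B.~Li, W.~Li and Y.~Li.
Dynamic fair division problem with general valuations.
In {\em Proc.\ IJCAI}, 2018. arXiv:1802.05294.

\bibitem{nt}
T.~Y. Neoh and N.~Teh.
Closing gaps in online fair division.
arXiv:2609.05310, 2026.

\bibitem{sw}
W.~Stromquist and D.~R. Woodall.
Sets on which several measures agree.
{\em Journal of Mathematical Analysis and Applications},
108(1):241--248, 1985.

\bibitem{vpf}
S.~Vardi, A.~Psomas and E.~Friedman.
Dynamic fair resource division.
{\em Mathematics of Operations Research}, 47(2):945--968, 2022.

\bibitem{walsh}
T.~Walsh.
Online cake cutting.
In {\em Proc.\ Algorithmic Decision Theory}, 2011. arXiv:1106.5316.

\end{thebibliography}

\end{document}
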